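# The cost of exact binarization in morphological neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A thresholded convolution with nonnegative weights can be rewritten exactly with dilations, erosions, unions and intersections. The number of operations needed was unknown even for the median filter. We determine it up to logarithmic factors: for a $D$-dimensional window of side $k$, it is $k^{D-1}$. The lower bound allows any depth and any structuring elements, and it holds per pixel without weight sharing. In the plane it gives $\Omega(k/\log k)$ min/max operations per pixel, so the best sorting-network median filters are optimal within a factor $O(\log^2 k)$. The upper bound is a lossless binarization of every nonnegative integer kernel, with size governed by its variation along one direction. For cubic windows, a single complementation lowers the cost to $O(\log^2 k)$ on binary images, whereas negation saves nothing on real-valued images.

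## 1 Introduction

Aouad and Talbot [3] proposed to binarize convolutional networks through mathematical morphology. Their Binary Structuring Element (BiSE) neuron is a smoothly thresholded convolution, and they characterize when it equals one dilation or one erosion. They report that trained neurons rarely meet this condition, and they approximate the others. One could instead replace such a neuron by several morphological neurons and lose nothing. This paper asks how many are needed.

The basic case is a constant kernel, which gives the median and the other rank filters. These also serve as trainable layers [14]. Maragos and Schafer [13] express the median as a union of exponentially many erosions. A sorting network [2] gives $O(k^D\log k)$ operations for a window of side $k$. More generally, all monotone threshold functions have polynomial-size monotone circuits [7].

If different pixels may run different computations, work can be shared within tiles. In the plane, the networks of Adams [1] and Sugy [18] do this, and the latter uses $O(k\log k)$ min/max operations per pixel. Algorithms that branch on the data need only $O(\log^2 k)$ comparisons per pixel, as shown by Gil and Werman [9]. Their logarithmic lower bound is the best earlier one that we know. It leaves open whether a polylogarithmic number of morphological operations suffices.

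We show that the cost is the surface area of the window, up to logarithmic factors (Theorem 2.3). The results are organized as follows:

- In §3, we binarize every nonnegative integer kernel exactly, with shared weights. In particular, the one-dimensional running median needs only polylogarithmically many neurons.
- In §4, we prove the matching lower bound for monotone circuits of unbounded fan-in.
- In §5, we study complementation and extend the lower bound to non-flat gray-scale networks.

All proofs are in Appendix A.

## 2 Morphological Networks and Rank Filters

### 2.1 Morphological complexity

A binary image is a map $x:\mathbb Z^D\to\{0,1\}$. We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max(a,0)$. Logarithms have base 2.

**Definition 2.1 (Morphological network).** A *morphological network* of size $s$ is a sequence of channels $f_0=x,f_1,\dots,f_s$ with output $f_s$. Each neuron $f_j$, $j\ge1$, has one of the forms
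$$f_j(p)=\max_{(l,z)\in E_j}f_l(p+z),\qquad f_j(p)=\min_{(l,z)\in E_j}f_l(p+z),$$
where $E_j\subset\{0,\dots,j-1\}\times\mathbb Z^D$ is arbitrary, $\max\emptyset=0$ and $\min\emptyset=1$. The neuron is *elementary* if $|E_j|\le2$. The *complexity* $\mathcal C(\psi)$ is the least size of a network that computes the operator $\psi$ on all binary images.

A dilation or erosion costs one neuron, whatever its structuring element. So does a union or intersection of any number of channels. The model therefore contains all binarized networks of [3] that use no complementation. Conversely, an elementary neuron is a union or intersection of at most two one-point dilations.

**Definition 2.2 (Thresholded convolution).** For a finitely supported kernel $w:\mathbb Z^D\to\mathbb Z_{\ge0}$ and an integer $r$, let
$$\Theta_{w,r}(x)(p)=\mathbb 1\Big[\sum_z w(z)\,x(p+z)\ge r\Big].$$
When $w$ is the indicator of a window, this is a *rank filter*.

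### 2.2 Main result

Fix a convex polytope $P\subset\mathbb R^D$ with integer vertices and nonempty interior, and a number $0<\eta<1/2$. Let
$$\Omega_k=kP\cap\mathbb Z^D,\qquad R_{k,r}=\Theta_{\mathbb 1_{\Omega_k},r},\qquad \eta|\Omega_k|\le r\le(1-\eta)|\Omega_k|.$$
This covers the median and every fixed percentile strictly between 0 and 100, over squares, diamonds, octagons and cubes. Put $L_2(k)=\log k$, and $L_D(k)=(\log k)^D$ for $D\ge3$. Throughout, $c,C>0$ denote constants that depend only on $P$ and $\eta$.

**Theorem 2.3 (Complexity of rank filters).** *For $D\ge2$ and all sufficiently large $k$,*
$$c\,\frac{k^{D-1}}{L_D(k)}\ \le\ \mathcal C(R_{k,r})\ \le\ C\,k^{D-1}\log^6k .$$
*The upper bound uses only elementary neurons.*

Thus one float neuron with a constant $k\times k$ kernel can require nearly $k$ morphological neurons. Large structuring elements save at most a polylogarithmic factor.

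## 3 Binarization

**Definition 3.1 (Directional variation).** The *variation* of $w$ along $v\in\mathbb Z^D\setminus\{0\}$ is
$$V=\sum_z[w(z)-w(z-v)]_+.$$

For the indicator of a window, $V$ is the number of its maximal runs in direction $v$.

**Theorem 3.2 (Exact binarization).** *Let $D\ge1$, and let $w$ have total weight $N\ge2$ and variation $V$ along some direction. For $1\le r\le N$, the operator $\Theta_{w,r}$ is computed by*
$$O\big((V+\log^2N)\log^6N\big)$$
*elementary neurons. The implied constant is absolute.*

For a segment of length $k$ we have $V=1$, so the running median needs $O(\log^8k)$ neurons. Maxima and minima commute with thresholding. Once its constant channels are eliminated, the same network therefore computes the gray-scale filter, as for any stack filter [19].

The construction splits integers into lower and upper halves and recombines them, as balancing networks do [4]. This preserves the window sum exactly. When that sum is near $r$, every intermediate value stays in a short, known interval, so only a few of its level sets must be stored. Monotonicity then gives correctness on all other inputs.

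## 4 Lower Bound

A *monotone circuit* has pixels as inputs and AND/OR gates of unbounded fan-in. It need not be translation invariant. Every min/max circuit restricts to a monotone circuit on binary images.

**Theorem 4.1 (Cost per pixel).** *Let $D\ge2$, let $k$ be sufficiently large, and let $n\ge k$. A monotone circuit that computes $R_{k,r}(x)(p)$ for all $p\in[n]^D$ has at least*
$$c\,n^D\,\frac{k^{D-1}}{L_D(k)}$$
*gates.*

We follow the plan of the classical bounds for Boolean sums [16] and matrix products [15, 17]: each output needs many gates, and each gate serves few outputs. Those arguments use the small overlap between the variables of different outputs. Here neighbouring windows share almost all their pixels, so a different reason is needed to limit sharing.

We fill layers of pixels parallel to $D$ facets of the window, making each layer full or empty according to a random sign. We then charge gates to an output *before* seeing the signs of the last layers in its window. A charged gate equals 1 if those layers are all full, and 0 if they are all empty. If a gate were charged to many outputs with unrelated signs, both events would occur in one image, which is impossible. A martingale estimate extends this argument to outputs that have some last layers in common.

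## 5 Complementation

### 5.1 Binary inputs

The following observation is standard binary counting.

**Proposition 5.1 (One complementation).** *Let $P=[0,1]^D$. If the channel $1-x$ is also available, then $R_{k,r}$ is computed by $O(\log^2k)$ elementary neurons.*

Together with Theorem 2.3, this shows that one complementation can reduce the size from polynomial to polylogarithmic in $k$, although the target operator is increasing. In [3], complementation is obtained from a negative scaling factor.

### 5.2 Gray-scale inputs

A *gray-scale neuron* is a maximum or minimum of finitely many terms. Each term is a real constant or has the form $\pm f_l(p+z)+a$ with $a\in\mathbb R$. This includes the non-flat dilations and erosions of max-plus networks [8], as well as anti-dilations and anti-erosions.

**Proposition 5.2 (Gray-scale networks).** *A network of gray-scale neurons that returns the $r$-th largest value in $\Omega_k+p$, for every real-valued image and every $p$, has at least $\mathcal C(R_{k,r})$ neurons.*

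The removal of negations in the proof parallels the fact that they do not help hazard-free circuits for monotone functions [10].

### 5.3 Discussion

The bounds are asymptotic and concern exactness on all images. They do not exclude small networks that are accurate on a given dataset, and we do not claim that the construction of §3 is practical for small kernels. The lower bound uses flat facets and ranks away from the extremes. Disks and ranks $r=o(k^D)$ are not covered.

## 6 Conclusion

Binarizing a rank filter exactly costs the surface area of its window, up to logarithmic factors. Depth, large or non-flat structuring elements, and the removal of weight sharing do not change this exponent. Complementation does change it, on binary images. It remains open to close the logarithmic gaps and to find the exponent for curved windows.

## A Proofs

We use two published results.

- **Batcher's networks [6].** Comparator networks sort $n$ values with $O(n\log^2n)$ comparators, and merge two sorted lists of total length $n$ with $O(n\log n)$ comparators.
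- **Smoothness of $\ell_\alpha$ [5].** For $\alpha\ge2$ and real vectors $a,b$,
$$\tfrac12\big(\|a+b\|_\alpha^2+\|a-b\|_\alpha^2\big)\le\|a\|_\alpha^2+(\alpha-1)\|b\|_\alpha^2.\tag{1}$$

### A.1 Proof of Theorem 3.2

Let $K(p)=\sum_zw(z)x(p+z)$, $m=\lfloor\log N\rfloor$ and $\nu=V+m^2$. A *field* is an integer-valued function on $\mathbb Z^D$ that depends on $x$.

**Decomposition.** Split each level set $\{w\ge a\}$, $a\ge1$, into maximal runs in direction $v$. This writes $w$ as a sum of $V$ indicators of runs. In particular $\max w\le V$. Split each run according to the binary expansion of its length. We obtain
$$K(p)=\sum_{j=0}^m\ \sum_{0\le s<2^j}I_j(p+sv),$$
where each field $I_j$ is a sum of at most $V$ translates of $x$.

Let $n_{j,i}=2^j-2^i+1$. For $j=m,\dots,0$ and $0\le i<j$, define
$$\begin{aligned}
G_j&=F_{j,0}=\sum_{l>j}B_{l,j}+I_j,\\
F_{j,i+1}(z)&=\lfloor F_{j,i}(z)/2\rfloor+\lceil F_{j,i}(z+2^iv)/2\rceil,\\
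B_{j,i}(z)&=\lceil F_{j,i}(z)/2\rceil+\lfloor F_{j,i}(z+n_{j,i+1}v)/2\rfloor.
\end{aligned}$$
Fix $p$, and abbreviate $\Phi(p+sv)$ to $\Phi(s)$ for every field $\Phi$. We have
$$\sum_{0\le s<n_{j,i}}F_{j,i}(s)=\sum_{0\le s<n_{j,i+1}}F_{j,i+1}(s)+\sum_{0\le s<2^i}B_{j,i}(s),$$
because the lower and upper half of each term on the left each occur once on the right. Summing over $i$ and then over $j$ cancels all the terms $B_{j,i}$ and gives
$$K(p)=\sum_{l=0}^mF_{l,l}(0).\tag{2}$$

We evaluate the sums in $G_j$ and in (2) one addition at a time, in order of decreasing $l$, adding $I_j$ last. The partial sums also count as fields. Apart from the $I_j$, there are $O(m^2)$ fields, each obtained by at most one addition.

The *relevant* arguments are:

- $0\le s<2^j$ for $I_j$, $G_j$ and the partial sums of $G_j$;
- $0\le s<n_{j,i}$ for $F_{j,i}$;
- $0\le s<2^i$ for $B_{j,i}$;
- $s=0$ for the partial sums of (2).

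Relevant values are computed from relevant values only.

**Lemma A.1.** *Let $\Delta=V+4(m+1)m^2\nu$. Each field $\Phi$ has a constant $\theta_\Phi\in[0,1]$, independent of $x$ and $p$, such that its relevant values are within $3\Delta$ of $\theta_\Phi K(p)$.*

*Proof.* Define $\lambda_j=\sum_{l>j}(\lambda_l+2\nu/2^j)$. We show by downward induction that on $[0,2^j)$, the field $G_j$ is within $\nu$ of a $\lambda_j$-Lipschitz function.

Let $l>j$, and let $a(s)$ be the average of $G_l(s),\dots,G_l(s+2^j-1)$. Then
$$|a(s+1)-a(s)|=2^{-j}|G_l(s+2^j)-G_l(s)|\le\lambda_l+2\nu/2^j.$$
Each recombination of halves differs from an exact average by at most $1/2$. Hence $F_{l,j}(s)$ is within $j/2$ of $a(s)$, and $B_{l,j}(s)$ is within $m/2$ of $\frac12\big(a(s)+a(s+n_{l,j+1})\big)$. Summing over $l$ and using $0\le I_j\le V$ completes the induction.

The sums $\Lambda_j=\sum_{l\ge j}\lambda_l$ satisfy $\Lambda_m=0$ and $2^j\Lambda_j\le2^{j+1}\Lambda_{j+1}+2m\nu$. Thus $2^j\lambda_j\le2m^2\nu$, and any two relevant values of $G_j$ differ by at most $4m^2\nu$.

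For integers $b,b'$, the number $\lfloor b/2\rfloor+\lceil b'/2\rceil$ lies between $b$ and $b'$. So all relevant values of $F_{j,i}$ and $B_{j,i}$ are within $4m^2\nu$ of $\gamma_j:=F_{j,j}(0)$.

Put $\Gamma_j=\sum_{l\ge j}\gamma_l$, so that $\Gamma_0=K(p)$ and $\Gamma_{m+1}=0$. The definition of $G_j$ gives
$$|\Gamma_j-2\Gamma_{j+1}|=|\gamma_j-\Gamma_{j+1}|\le\Delta.$$
By induction, $|\Gamma_j-2^{-j}K(p)|\le\Delta$ for $0\le j\le m+1$. Hence $|\gamma_j-2^{-j-1}K(p)|\le2\Delta$. We can therefore take $\theta=2^{-j-1}$ for $F_{j,i}$ and $B_{j,i}$, $\theta=2^{-l_0}$ for a partial sum over $l\ge l_0$, and $\theta=0$ for $I_j$. ∎

**Clipping.** Modify the computation by clipping each field $\Phi$, as soon as it is computed, to the integers of $[\theta_\Phi r-4\Delta,\theta_\Phi r+4\Delta]$. Output 1 where the final field is at least $r$. Every operation is nondecreasing, so the output is nondecreasing in $x$.

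If $|K(p)-r|\le V$, then by Lemma A.1 clipping changes no relevant value, and the output at $p$ is correct.

Now take any input with $K(p)\ge r$. Since $\max w\le V$, we can turn pixels off one at a time until $r\le K(p)<r+V$. The output is then 1, so it was 1 on the original input. If $K(p)<r$, we turn pixels on until $r-V\le K(p)<r$, and conclude that the original output was 0. So the output is always correct.

**Size.** Store each clipped field through its $O(\Delta)$ nonconstant level sets, which form a sorted list of channels. Halving and clipping only select level sets, and translation is part of a neuron. An addition is a merge of two sorted lists, and a comparator consists of two elementary neurons. Each $I_j$ is obtained by sorting at most $V$ channels. The total size is
$$O(m^2\Delta\log\Delta+m^3V)=O(m^6\nu).\qquad∎$$

### A.2 Proof of Theorem 4.1

#### A.2.1 Layers

**Lemma A.2.** *For large $k$ there are:*

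- *integers $h=\Theta(k)$ and $t=\Theta(k^{D-1})$;*
- *positions $p(q)$, $q\in[h]^D$, lying in one translate of $[k]^D$;*
- *pairwise disjoint sets of pixels $Z$, $A_{d,i}$, $A'_{d,i}$ $(d\in[D],\,i\in[h])$, with $|A_{d,i}|=|A'_{d,i}|=t$.*

*The windows $\Omega(q)=\Omega_k+p(q)$ satisfy:*

1. *$\Omega(q)$ contains $A_{d,i}$ if $i\le q_d$, and is disjoint from it otherwise.*
2. *$\Omega(q)$ contains $A'_{d,i}$ if $i<q_d$, and is disjoint from it otherwise.*
3. *$|Z\cap\Omega(q)|+t\sum_d(q_d-1)=r-t$.*

*Proof.* Describe $P$ by its facet inequalities $\langle n_F,z\rangle\le b_F$, with primitive integer normals $n_F$ and integers $b_F$. Choose $D$ facets with independent normals $n_1,\dots,n_D$. Since $P$ is bounded, its normals positively span $\mathbb R^D$. So there are integers $\mu\ge1$ and $c_F\ge0$ with
$$\sum_Fc_Fn_F=-\mu\sum_dn_d.$$
Let $J=2|\det(n_1,\dots,n_D)|$, and define $p(q)\in\mathbb Z^D$ by $\langle n_d,p(q)\rangle=Jq_d$ for all $d$.

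Around a relative interior point of each facet $F$, take a small closed ball $B_F$ on which all other facet inequalities are strict. Choose these balls disjoint, with total volume less than $\frac\eta4\operatorname{vol}P$. Let $h=\lfloor\delta k\rfloor$, where $\delta>0$ is a sufficiently small constant. Then $|p(q)|=O(\delta k)$. Inside $kB_F$, the window $\Omega(q)$ is therefore defined by the single inequality
$$\langle n_F,z\rangle\le kb_F+\langle n_F,p(q)\rangle.$$

*Layer $j$ of $F$* is the set of lattice points of $kB_F$ with $\langle n_F,z\rangle=kb_F+j$. Let $j_0=1+\max_{F,q}|\langle n_F,p(q)\rangle|=O(\delta k)$. Since $n_F$ is primitive, every layer with $|j|\le j_0$ has at least $ck^{D-1}$ points. Choose a multiple $t=\Theta(k^{D-1})$ of $J\mu$ such that each of these layers has at least $t+c_Ft/(J\mu)$ points.

Choose $A_{d,i}$ in layer $Ji$ of the $d$-th chosen facet, and $A'_{d,i}$ in layer $Ji+1$. This gives properties 1 and 2.

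Let $Z_0$ consist of $c_Ft/(J\mu)$ further points from each layer $|j|\le j_0$ of each facet $F$. Then
$$|Z_0\cap\Omega(q)|=\sum_F\frac{c_Ft}{J\mu}\big(j_0+1+\langle n_F,p(q)\rangle\big)=\text{const}-t\sum_dq_d.$$
So $\kappa=|Z_0\cap\Omega(q)|+t\sum_d(q_d-1)$ does not depend on $q$. Taking $q=(1,\dots,1)$ shows that $0\le\kappa\le\eta|\Omega_k|/2$ for large $k$. Hence
$$0\le r-t-\kappa\le(1-\eta)|\Omega_k|.$$
For small $\delta$, at least $(1-\eta)|\Omega_k|$ pixels lie in all the windows and in none of the balls $kB_F$. Add $r-t-\kappa$ of them to $Z_0$ to obtain $Z$. ∎

#### A.2.2 Random test images

Let $\sigma_{d,i}$ be independent uniform signs, and order the pixels of each $A_{d,i}$. To *fill* the pair $(A_{d,i},A'_{d,i})$ means to give its two sets the constant values $(1,0)$ if $\sigma_{d,i}=+1$, and $(0,1)$ otherwise.

Direction $d$ is in *state* $(i,a)$, where $0\le a\le t$, if:

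- its pairs with index less than $i$ are filled;
- the first $a$ pixels of $A_{d,i}$ equal 1;
- all its other pixels equal 0.

It is in the *terminal state* if all its pairs are filled. A state for each direction defines an image, once we put ones on $Z$ and zeros on all remaining pixels.

For $u\in\{0,\dots,t\}^D$, let $x(q,u)$ be the image with states $(q_d,u_d)$. Lemma A.2 and the definitions give three facts.

- **(F1)** The filter value of $x(q,u)$ at $p(q)$ is 1 exactly when $\sum_du_d\ge t$.
- **(F2)** The image $x(q,u)$ depends only on the signs $\sigma_{d,i}$ with $i<q_d$.
- **(F3)** On $\Omega(q)$, the terminal state of direction $d$ agrees with state $(q_d,t)$ if $\sigma_{d,q_d}=+1$, and with state $(q_d,0)$ otherwise.

#### A.2.3 Charging gates

Consider a circuit that computes the filter at all positions $p(q)$. Fix $\sigma$ and $q$.

A node is *forced to $b$ at $u$* if it takes the value $b$ on every image that agrees with $x(q,u)$ on $\Omega(q)$. Being forced to 1 is preserved when $u$ increases, and being forced to 0 is preserved when $u$ decreases.

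By monotonicity, forcing to 1 is tested by putting zeros outside $\Omega(q)$, and forcing to 0 by putting ones there. Hence an AND gate is forced to 1 exactly when all its inputs are, and to 0 exactly when some input is. The dual statements hold for OR gates.

Let
$$H=\Big\{u\in[t]^D:\sum_du_d=t\Big\},\qquad |H|=\binom{t-1}{D-1}.$$
Write $e_d$ for the unit vectors, and $z^{d\leftarrow a}$ for $z$ with coordinate $d$ replaced by $a$. For $u\in H$ we use two notions.

- A node *separates* $u$ if it is forced to 1 at $u$ and to 0 at $u-e_1$.
- For $b\in\{0,1\}$ and $z=u-be_1$, a node has a *$(d,b)$-flip at $u$* if it is forced to 0 at $z^{d\leftarrow0}$ and to 1 at $z^{d\leftarrow t}$. Either value of $b$ counts as a flip in direction $d$.

A separating node always has a flip in direction 1. By (F1), the output at $p(q)$ separates $u$ and has a $(d,0)$-flip for every $d$.

Every separating gate has a separating input. As in [11], we walk down from the output, always taking the first separating input. The walk ends at a pixel of $A_{1,q_1}$, which has no flip in direction 2.

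Let $f(q,u)$ be the first node of the walk that has no flip in some direction. We *charge* $(q,u)$ to the preceding gate $g(q,u)$. Its *type* is the vector $\varepsilon(q,u)\in\{0,1\}^D$ whose $d$-th entry is the least $b$ for which this gate has a $(d,b)$-flip at $u$.

Fix a gate $g$ and a type $\varepsilon$, and put
$$S_q=\{u\in H: g(q,u)=g,\ \varepsilon(q,u)=\varepsilon\},\qquad Y=\{(q,u):u\in S_q\}.$$
By (F2),
$$S_q\text{ depends only on the signs }\sigma_{d,i}\text{ with }i<q_d.\tag{3}$$

**Lemma A.3.** *An $\ell_\infty$-ball of radius $s$ contains at most $(D-1)(2s+1)^{D-2}$ points of $S_q$.*

*Proof.* Assign each $u\in S_q$ to a direction $d\ge2$ in which $f(q,u)$ has no flip at $u$. It suffices to show that two distinct points assigned to $d$ cannot agree outside coordinates 1 and $d$. Suppose they do, and write them as $u$ and $u'=u-ae_1+ae_d$ with $a\ge1$.

If $g$ is an AND gate, its input $f(q,u)$ is forced to 1 at $u'$, and hence at $(u-e_1)^{d\leftarrow t}$. This input is also forced to 0 at $u-e_1$, and hence at $(u-e_1)^{d\leftarrow0}$. So it has a $(d,1)$-flip at $u$, a contradiction.

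If $g$ is an OR gate, its input $f(q,u')$ is forced to 0 at $u-e_1$, and hence at $(u')^{d\leftarrow0}$. This input is also forced to 1 at $u'$, and hence at $(u')^{d\leftarrow t}$. So it has a $(d,0)$-flip at $u'$, again a contradiction. ∎

#### A.2.4 One gate receives few charges

Let $\omega_1,\dots,\omega_D$ be independent and uniform in $[1,2]$, and independent of $\sigma$. Put $\phi_d(u)=\lfloor\omega_du_d\rfloor$, which is strictly increasing in $u_d$.

For $T\subset[D]$, define an equivalence relation on $[h]^D\times H$. We write $(q,u)\sim_T(q',u')$ if $q_T=q'_T$ and the difference $\phi_d(u)-\phi_d(u')$ is the same for all $d\in T$.

Let $M_T$ count the ordered pairs of $\sim_T$-equivalent elements of $Y$, equal elements included. For $d\notin T$, let $M_{T,d}$ count those pairs that also satisfy $q_d=q'_d$. Note that $M_\emptyset=|Y|^2$.

**Lemma A.4.** *For $T\ne[D]$,*
$$\mathbb E M_T\le C\log t\sum_{d\notin T}\mathbb E M_{T,d}.$$
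*When $T=\emptyset$, the factor $\log t$ can be omitted.*

*Proof.* Condition on $\omega$. Put $U=[D]\setminus T$, choose $d_0\in U$, and fix a class $Q$ of $\sim_T$. The elements of $Q$ share $q_T$. Their vectors $u_T$ form a chain in the coordinatewise order, of length $\ell\le t$, with $\ell=1$ if $T=\emptyset$. For $y=(q,u)\in Q$, let $j(y)\in[\ell]$ be the position of $u_T$ in this chain, and let $z=u-\varepsilon_{d_0}e_1$. The vector $z_T$ depends only on $j(y)$.

Let $x^j$ be the image with the corresponding states $(q_d,z_d)$ for $d\in T$, and terminal states for $d\in U$. Then $x^1\le\dots\le x^\ell$. Therefore the sets
$$I^-=\{j:g(x^j)=0\},\qquad I^+=\{j:g(x^j)=1\}$$
are intervals that partition $[\ell]$.

Take $y=(q,u)\in Y\cap Q$, and suppose that $\sigma_{d,q_d}=+1$ for all $d\in U$. By (F3), the image $x^{j(y)}$ agrees on $\Omega(q)$ with $x(q,\bar u)$, where $\bar u_T=z_T$ and $\bar u_d=t$ for $d\in U$. Since $\bar u\ge z^{d_0\leftarrow t}$, the $(d_0,\varepsilon_{d_0})$-flip gives $j(y)\in I^+$. In the same way, if all these signs are $-1$, then $j(y)\in I^-$. Consequently
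$$\sum_{\substack{y\in Y\cap Q\\ j(y)\in I^-}}\ \prod_{d\in U}(1+\sigma_{d,q_d})=0,\qquad
\sum_{\substack{y\in Y\cap Q\\ j(y)\in I^+}}\ \prod_{d\in U}(1-\sigma_{d,q_d})=0.\tag{4}$$

For $G\subset U$, define a vector $X_G$, indexed by the at most $\ell^2$ nonempty intervals $I\subset[\ell]$, by
$$X_G(I)=\sum_{\substack{y\in Y\cap Q\\ j(y)\in I}}\ \prod_{d\in G}\sigma_{d,q_d}.$$
Expanding the products in (4) and isolating the terms with $G=\emptyset$ gives
$$|Y\cap Q|\le2\sum_{\emptyset\ne G\subset U}\|X_G\|_\infty.\tag{5}$$

Fix a nonempty $G$ and some $d\in G$. Let $m_{d,i}$ be the number of elements of $Y\cap Q$ with $q_d=i$. Grouping terms by $q_d$ gives
$$X_G=\sum_i\sigma_{d,i}\,\xi_i,\qquad\|\xi_i\|_\infty\le m_{d,i}.$$
By (3), the vector $\xi_i$ depends only on $\sigma_{d,1},\dots,\sigma_{d,i-1}$ and on the signs of the other directions. We can therefore apply (1) conditionally, one term at a time. With $\alpha=2+2\log\ell$ we have $(\ell^2)^{2/\alpha}\le4$, so
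$$\mathbb E\|X_G\|_\infty^2\le\mathbb E\|X_G\|_\alpha^2\le(\alpha-1)\sum_i\mathbb E\|\xi_i\|_\alpha^2\le4(\alpha-1)\,\mathbb E\sum_im_{d,i}^2.$$
Together with (5), this yields
$$\mathbb E|Y\cap Q|^2\le C(1+\log\ell)\sum_{d\in U}\mathbb E\sum_im_{d,i}^2.$$
Summed over the classes $Q$, the quantity $|Y\cap Q|^2$ gives $M_T$, and $\sum_im_{d,i}^2$ gives $M_{T,d}$. Averaging over $\omega$ proves the lemma. ∎

The next estimate is a discrete form of Kaufman's projection argument [12].

**Lemma A.5.** *Let $T=[D]\setminus\{d\}$. Then $\mathbb EM_{T,d}\le C\log t\cdot\mathbb E|Y|$. When $D=2$, the factor $\log t$ can be omitted.*

*Proof.* Condition on $\sigma$, which fixes $Y$. The pairs counted by $M_{T,d}$ have $q=q'$. If $D=2$, Lemma A.3 gives $|S_q|\le1$, so $M_{T,d}=|Y|$.

Let $D\ge3$. Take distinct $u,u'\in S_q$, and let $s=\|u_T-u'_T\|_\infty$, attained at a coordinate $a\in T$. The two points have the same coordinate sum, so $s\ge1$ and $\|u-u'\|_\infty\le Ds$.

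Suppose that $(q,u)\sim_T(q,u')$, with common difference $\beta$. For every $b\in T$,
$$s\le|\beta|\le2|u_b-u'_b|,\qquad|\omega_b(u_b-u'_b)-\beta|<1.$$
The value of $\omega_a$ determines $\beta$. Each of the other $D-2$ numbers $\omega_b$, $b\in T$, must then lie in an interval of length at most $4/s$. So the equivalence has probability at most $(4/s)^{D-2}$.

For fixed $u$, Lemma A.3 allows at most $C2^{j(D-2)}$ points $u'$ with $2^j\le s<2^{j+1}$. Each of the $O(\log t)$ values of $j$ thus contributes $O(1)$ expected pairs, and $u'=u$ contributes one. Summing over $(q,u)\in Y$ proves the lemma. ∎

**Lemma A.6.** $\mathbb E|Y|\le C\,t^{D-2}L_D(t)$.

*Proof.* We have $M_{\emptyset,d}=M_{\{d\}}$. Now let $T$ be nonempty, with $a\in T$ and $d\notin T$. Consider the elements of one $\sim_T$-class that have a given $q_d$. They split into at most $4t+1$ classes of $\sim_{T\cup\{d\}}$, according to the value of $\phi_d(u)-\phi_a(u)$. By the Cauchy–Schwarz inequality,
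$$M_{T,d}\le(4t+1)\,M_{T\cup\{d\}}.\tag{6}$$
Apply Lemma A.4 for $|T|=0,\dots,D-1$, using (6) for $1\le|T|\le D-2$, and finish with Lemma A.5:
$$(\mathbb E|Y|)^2\le\mathbb EM_\emptyset\le C\,t^{D-2}(\log t)^{D-1}\max_d\mathbb EM_{[D]\setminus\{d\},d}\le C\,t^{D-2}L_D(t)\,\mathbb E|Y|.\qquad∎$$

#### A.2.5 Counting the gates

For every $\sigma$, exactly $h^D|H|$ pairs $(q,u)$ are charged, and there are $2^D$ types. By Lemma A.6, the number of gates that are charged for at least one $\sigma$ is at least
$$\frac{h^D|H|}{2^D\,C\,t^{D-2}L_D(t)}\ \ge\ c\,k^D\,\frac{k^{D-1}}{L_D(k)}.$$

Since $n\ge k$, we can choose at least $c(n/k)^D$ translates of the construction, with all output positions in $[n]^D$, such that windows of different translates are disjoint.

No gate is charged in two translates. Otherwise an assignment of one window would force it to 1, an assignment of a disjoint window would force it to 0, and a single image could contain both assignments. Adding the bounds over the translates proves Theorem 4.1. ∎

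### A.3 Proof of Theorem 2.3

**Upper bound.** By convexity, $\Omega_k$ has $O(k^{D-1})$ maximal runs in direction $e_1$. Apply Theorem 3.2 with $N=O(k^D)$.

**Lower bound.** Take a network of size $s$ for $R_{k,r}$. Choose a period $\pi=O(k)$ such that all windows $\Omega_k+p$, $p\in[k]^D$, lie in one translate of $[\pi]^D$.

On images that are $\pi$-periodic in every coordinate, all channels are periodic. Each neuron then amounts to $\pi^D$ AND or OR gates, even if its structuring element is infinite. This gives a monotone circuit with $s\pi^D$ gates that computes the filter on $[k]^D$. By Theorem 4.1,
$$s\pi^D\ge c\,k^{2D-1}/L_D(k),$$
and the bound follows. ∎

### A.4 Proof of Proposition 5.1

Starting from $x$ and $1-x$, keep every channel together with its complement. By De Morgan's laws, each AND, OR or NOT of translated channels costs at most two elementary neurons.

The sum of a field over a segment of $k+1$ pixels is obtained by $O(\log k)$ additions of translates, using repeated doubling. Do this along each of the $D$ axes. All numbers have $O(\log k)$ binary digits, so each addition costs $O(\log k)$ neurons. The final comparison with $r$ costs the same. ∎

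### A.5 Proof of Proposition 5.2

Replace all constant terms and all offsets $a$ by 0. Maxima and minima are 1-Lipschitz, so the output changes by an amount bounded independently of the image. The new network and the rank filter are both positively homogeneous. Their difference is bounded and homogeneous, and hence zero.

Now restrict to binary inputs. We show by induction that every channel equals $+b$ or $-b$, with a fixed sign, where $b$ is a channel of a morphological network of the same size.

- If a maximum has a plus term or a constant term, it equals the maximum of its plus terms, with $\max\emptyset=0$.
- Otherwise it has only terms $-b_1,\dots,-b_j$, and it equals $-\min_ib_i$.
- A minimum is the negative of a maximum, so the same two cases apply.

Each gray-scale neuron thus yields one morphological neuron. The output takes the value 1 on some input, so its sign is plus. The resulting network computes $R_{k,r}$. ∎
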